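\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{Linear and nearly linear pulse-coupled oscillators:\\
an elementary route to synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bottani's synchronization result for $N$ identical, globally coupled
oscillators with pulses $\alpha/N$, $0<\alpha\le1$, and absorption is
derived by elementary means. For charging curves $t^a$ with
$1\le a<1-\log_2(1-\alpha/N)$, a comparison of periods shows, without
any return map, that only groups of equal size can coexist forever. For
linear charging, fixed $\alpha$ and independent uniform initial phases,
the probability of ending with more than one group is at most
$N^{-1+o(1)}$. For composite $N$ this step had been left to
simulations. A related criterion for unequal frequencies is shown to
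fail for three oscillators.
\end{abstract}

\maketitle

Fireflies and pacemaker cells communicate through brief pulses, and
can nevertheless come to fire in unison. The standard description of
this effect is the Integrate and Fire model of Peskin \cite{Peskin}.
Mirollo and Strogatz \cite{MS} proved that identical, globally coupled
oscillators of this kind synchronize from almost every initial condition
if their charging slows down towards the threshold. Bottani
\cite{B95,B96} argued that a large population does not need this
hypothesis: large groups absorb small ones, and this feedback is enough
for linear, and even slightly accelerating, charging. He credits
Christensen with the first observation of the linear case.

The argument of \cite{B95,B96} has three parts. Return maps show that
groups of different sizes merge; in the nonlinear case this is done by
locating the fixed point of the map for two groups. Next, the first
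absorption is exponentially unlikely to fail. Last, the system should
rarely be trapped later on in several groups of equal size. This third
part is supported there by simulations. O'Keeffe \cite{OK} has recently
studied a variant with $\alpha=1$ in which absorbed oscillators emit no
pulse. For linear charging he finds the same equal-size principle and
the exact probability of synchronization for prime $N$. For composite
$N$ with least prime factor $q$ he observes a failure probability of
order $N^{-(q-1)}$, and leaves its proof open.

This letter reduces each of the first two parts to a few lines, which
cover linear and nonlinear charging and any number of groups at once.
It then proves the third part for linear charging. That proof is longer,
and I know of no earlier one.

\head{The mean field model.} Let $N\ge2$, $0<\alpha\le1$ and
$\eps=\alpha/N$. Each oscillator has a phase $\phi$ growing at unit
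speed and a state $E=\phi^a$, with $a\ge1$. (The case $a>1$ is called
concave in \cite{B95}.) An oscillator with $E\ge1$ fires: it returns to
$0$ and adds $\eps$ to the other states. This may start an instantaneous
avalanche of firings. By the absorption rule, an oscillator that has
fired stays at $0$ until the avalanche ends. Oscillators in the same
state form a {\em group}. Groups can merge but never split, so they stop
changing after a finite time. The system synchronizes if there is a
single final group. Probabilities refer to independent uniform initial
phases.

\medskip
\noindent{\bf Theorem.} {\em Let $1\le a<a_{\max}=1-\log_2(1-\eps)$.

{\rm(i)} For every initial condition, the final groups have equal
sizes.

{\rm(ii)} The probability that they all have size one is at most
$e^{3-\alpha N}$.

{\rm(iii)} Let $a=1$, and fix $\alpha$, $\eta>0$ and an integer
$q\ge2$. The probability of having at least $q$ final groups is
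$O(N^{-(q-1)+\eta})$. In particular the system synchronizes with
probability $1-O(N^{-1+\eta})$.}
\medskip

The value $a_{\max}$ is that of \cite{B95}. For prime $N$, (i) and (ii)
already give synchronization with probability at least
$1-e^{3-\alpha N}$ in the whole range of $a$.

\head{Comparison of periods.} Charging and pulses preserve the order of
the states, and a group that fires goes to the bottom. Hence the final
groups fire in turn. While one of size $m$ climbs from $0$ to $1$, pulses
carry it a distance $(N-m)\eps$. It charges through the rest of $[0,1]$,
a set of length $u=1-\alpha+m\eps$. Since $d\phi/dE$ is nonincreasing,
the time needed is least when this set is $[1-u,1]$ and greatest when it
is $[0,u]$:
\begin{equation}
1-(1-u)^{1/a}\le\mbox{period}\le u^{1/a}.
\label{period}
\end{equation}
A larger group charges through a length of at least $u+\eps$. Each of
its periods thus exceeds each period of the smaller group by at least
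\[
1-(1-u-\eps)^{1/a}-u^{1/a}
\ge1-2\Bigl(\frac{1-\eps}{2}\Bigr)^{1/a},
\]
by concavity of $z^{1/a}$. The right side is positive exactly when
$a<a_{\max}$. The two groups then cannot alternate forever, which proves
(i). For $a=1$ the difference of periods is the drift of the gap found
in \cite{B95}.

For (ii), suppose that no absorption ever occurs. Until one of two
oscillators fires, their phase lag $\lambda$ cannot grow, again because
$d\phi/dE$ is nonincreasing. When the first fires, the second has state
$(1-\lambda)^a\ge1-a\lambda$. All $N-1$ gaps between the initial phases
must therefore exceed $\eps/a$. This has probability
\[
\bigl(1-(N-1)\eps/a\bigr)^N\le e^{-\alpha(N-1)/a}\le e^{3-\alpha N},
\]
since $a_{\max}\le1+2\eps$. This proves (ii).

\head{Avalanches as records.} We turn to (iii), so $a=1$. We shall see
that an oscillator can head a final group only if the initial condition
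has a rare feature near it. Equal final groups require this feature at
several places a prescribed distance apart, and distant places are
essentially independent.

Measure states and time in units of $\eps$. Pulses then have size $1$
and the threshold is $L=N/\alpha\ge N$. Label the oscillators so that
their initial distances to threshold are $p_0<\dots<p_{N-1}$. They fire
in cyclic order, so firing number $k=0,1,\dots$ is made by oscillator
$k\bmod N$. Let $t_k$ be its time and $m_k$ the size of its avalanche.
Counting pulses as above gives
\begin{align}
t_k&=\max_{j\le k}\,(p_j-j)\qquad(k<N),\nonumber\\
t_{k+N}&=\max(t_{k+N-1},\;t_k+L-N+m_k).
\label{times}
\end{align}
Such running maxima are familiar from queueing theory \cite{Lindley}.
To extend the first formula to all $k$, put $\sigma_k=p_k-k$ for $k<N$,
and
\begin{equation}
\begin{split}
r_k&=\min\{r\ge1:\sigma_{k+r}>\sigma_k\},\\
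\sigma_{k+N}&=\sigma_k+L-N+r_k .
\end{split}
\label{sigma}
\end{equation}
If no $r<N$ qualifies we take $r_k=N$, which then does. When
$j<k<j+r_j$ we have $\sigma_k\le\sigma_j$ and $r_k<r_j$, so
\begin{equation}
\sigma_{k+N}<\sigma_{j+N}\qquad(j<k<j+r_j).
\label{nest}
\end{equation}
In particular $r_{j+N}\ge r_j$.

Now $t_k=\max_{j\le k}\sigma_j$ for all $k$. Indeed, assume this for
indices below $k+N$, and let firing $j$ open the avalanche containing
$k$. Then $t_j=\sigma_j$ and $m_j=r_j$. If $j=k$, Eq.~(\ref{times})
reads $t_{k+N}=\max(t_{k+N-1},\sigma_{k+N})$. If $j<k$, then
$t_{k+N}=t_{k+N-1}$, and by (\ref{nest}) the maximum does not change
either.

Say that $x\in\{0,\dots,N-1\}$ {\em leads in cycle} $n$ if firing $x+nN$
opens an avalanche, that is, if $\sigma_{x+nN}$ is a strict record.
Since groups never split, $x$ then leads in all earlier cycles. Write
$r_v(n)=r_{v+nN}$ and
\begin{align*}
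X_v(n)&=\sigma_{v+nN}-n(L-N),\\
Y_v(n)&=t_{v+nN}-n(L-N).
\end{align*}
The rule (\ref{sigma}) becomes $X_v(n+1)=X_v(n)+r_v(n)$: each entry
advances by the distance to the next larger entry, and its steps never
decrease. Let $D_v(n)=X_v(n)-X_v(0)$, an integer. For a leader, $X=Y$
and the step is the size of its group. For every $v$, Eq.~(\ref{times})
shows that $Y_v$ advances in each cycle by at least the size of the
group of $v$. Also $Y_v(n)$ is nondecreasing in $v$.

\head{Fast leaders are rare.} From now on $N$ is large,
$J=\lceil\ln^2N\rceil$, and $\kappa\ge2$ is a fixed integer. Positive
constants $c,C$ may depend on $\alpha,\kappa,q$ and change from line to
line. An event is {\em negligible} if its probability decays faster than
every power of $N$.

We need two standard facts on the gaps $p_{v+1}-p_v$. First, by the
Chernoff bound, outside a negligible event
\begin{equation}
\frac{v-u}{2}<p_v-p_u<\frac{2(v-u)}{\alpha}
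\quad\mbox{whenever }v-u\ge J.
\label{regular}
\end{equation}
Second, the joint density of $\nu\le N/2$ gaps with sum $S\le L$
satisfies
\begin{equation}
\frac{N!}{(N-\nu)!\,L^\nu}\Bigl(1-\frac SL\Bigr)^{N-\nu}
\le C\alpha^\nu e^{-\alpha S}.
\label{poisson}
\end{equation}
(The ratio of the two sides is largest at $S=\nu/\alpha$; apply
Stirling's formula there.) For events involving at most $N/2$ gaps we
may thus, at the cost of one factor $C$, use the law ${\sf Q}$ of
independent exponential gaps of rate $\alpha$.

\medskip
\noindent{\bf Lemma 1.} {\em Let $h,T\ge1$ and $h\le y<N-4h$ be
integers. There is an event $R_y$, determined by the gaps between
$p_{y-h}$ and $p_{y+4h}$, with ${\sf Q}(R_y)\le T/h$, which occurs
whenever $y$ leads in cycle $T$, $D_y(T)>h$ and $p_{y+4h}>p_y+2h$.}
\medskip

{\em Proof.} Put $w=\lceil h/T\rceil\le h$. Let $A_u$ be the event that
$p_{u+4h}>p_u+2h$ and that, for some $n$,
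\[
D_u(n)\le h\quad\mbox{and}\quad r_u(n)\ge w .
\]
This event is local. To see it, put $B=p_u+2h$, and call $X_v(n)$,
$v\ge u$, visible if $v+X_v(n)\le B$. Invisible entries stay invisible.
If $r\le B-v-X_v(n)$, an invisible $X_{v+r}(n)$ is automatically larger
than $X_v(n)$. The visible entries of one cycle therefore determine
those of the next. They also decide whether $r_u(n)\ge w$ as long as
$D_u(n)\le h$. Initially $v+X_v(0)$ equals $p_v$ for $v<N$ and exceeds
$L$ for $v\ge N$, so if $p_{u+4h}>B$ only labels below $u+4h$ are
visible. Thus $A_u$ is a function, the same for every $u$, of the $4h$
gaps following $p_u$.

As in the marker construction of ergodic theory, let $R_y$ be the event
that $A_y$ occurs but no $A_u$ with $y-w<u<y$ does. Any $w$ consecutive
translates of $R_y$ are disjoint and equally likely under ${\sf Q}$.
Hence ${\sf Q}(R_y)\le1/w\le T/h$.

Let $y$ satisfy the three conditions. The step that takes $D_y$ past $h$
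is the largest of at most $T$ steps with sum above $h$, so $A_y$ occurs.
If $A_u$ occurred in cycle $n$ with $y-w<u<y$, then $y<u+r_u(n)$ and
\[
X_y(n)\le X_u(n)\le X_u(0)+h<X_y(0)+h,
\]
the last step because $y$ leads in cycle $0$. By the first inequality
$y$ does not lead in cycle $n$, so $n>T$. But the chain gives
$D_y(n)<h<D_y(T)$, a contradiction. $\square$

\head{Leaders are fast.} A slow leader must be followed by a long row of
almost equal groups, and Lemma 1 makes such a row improbable. Put
$\ell_n=\lfloor n^\kappa/N\rfloor$ and $d(x)=\min(x,N-x)$.

\medskip
\noindent{\bf Lemma 2.} {\em Outside a negligible event, $D_x(n)>\ell_n$
whenever $x$ leads in cycle $n\ge1$ and $d(x)\ge10\ell_n$.}
\medskip

{\em Proof.} Assume (\ref{regular}), and take a counterexample $(x,n)$
with $n$ minimal. Write $\ell=\ell_n$ and $\mu=n^{\kappa-1}/N$, so that
$\ell=\lfloor n\mu\rfloor$. Steps are at least $1$, so $n\le\ell\le N$.
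Hence $\mu\ge1$ and $n\ge N^{1/(\kappa-1)}$. Let $W=[x-\ell,x]$. For
$y\in W$ and $s\le0.9n$ we have $d(y)\ge9\ell\ge10\ell_s$, so by
minimality the lemma holds for $(y,s)$.

Up to cycle $n$, every $Y_u$ with $u\in W$ lies between
$Y_{x-\ell}(0)\ge p_{x-\ell}-x+\ell$ and $Y_x(n)\le p_x-x+\ell$. This
interval has length below $2\ell/\alpha$. Let $n/2\le s\le0.9n$. A group
meeting $W$ in cycle $s$ then has size at most
$2\ell/[\alpha(n-s)]\le C\mu$. On the other hand, a leader $y\in W$
heads a group of size
\[
r_y(s)\ge D_y(s)/s>s^{\kappa-1}/N\ge2^{1-\kappa}\mu .
\]
So throughout these cycles $W$ contains between $cn$ and $Cn$ leaders.
In each cycle we can divide them, up to a remainder, into at least
$cn/J$ rows of $J$ consecutive leaders.

Cut this range of cycles into intervals of length
$\tau=\lfloor c'n/J\rfloor$. At most $Cn$ leaders disappear in all, and
none appear. If the constant $c'$ is small enough, there is therefore an
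interval $[s,s+\tau]$ during which at least half of the rows of cycle
$s$ lose no leader. Call the difference between the last and first $Y$
of a row its width. In either of the cycles $s$ and $s+\tau$, the widths
add up to at most $2\ell/\alpha$. Some intact row $y_1<\dots<y_J$ thus
has width at most $CJ\mu$ in both. In between, $Y_{y_i}$ advances by
exactly $\tau g_i$, where $g_i=y_{i+1}-y_i$. For all $i<J$ we obtain
\begin{equation}
g_i\ge2^{1-\kappa}\mu,\qquad
|g_i-g_1|\le\Delta:=CJ^2\mu/n .
\label{row}
\end{equation}
For a given $n$, at most $N^2(2\lfloor\Delta\rfloor+1)^J$ sequences of
labels satisfy (\ref{row}).

Suppose $\Delta<1$. Each $y_i$ leads in cycle $0$, so the gap just
before $p_{y_i}$ exceeds $1$. By (\ref{poisson}), the probability that
some sequence has this property is at most $CN^2e^{-\alpha J}$.

Suppose $\Delta\ge1$, so that $\mu\ge cn/J^2$. Take
$T=\lfloor n^{1-1/\kappa}/10\rfloor$ and $h=\ell_T$. Then
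$h\ge c\mu\ge J$ and $5h\le2^{1-\kappa}\mu$. Each $y_i$ leads in cycle
$T$, and $D_{y_i}(T)>h$ by minimality. By (\ref{regular}) and Lemma 1,
all the events $R_{y_i}$ occur. They involve disjoint sets of gaps,
fewer than $N/2$ in all. The probability that some sequence has this
property is at most
\[
CN^2(3\Delta T/h)^J\le CN^2\bigl(CJ^2n^{-1/\kappa}\bigr)^J .
\]
Both bounds remain negligible when summed over
$N^{1/(\kappa-1)}\le n\le N$. $\square$

\head{Equal groups.} We can now prove (iii). Discard the exceptional
events of (\ref{regular}) and Lemma 2, and let $y$ lead in every cycle.
For any integer $b$ with $20J\le b\le d(y)$, take the largest $T$ with
$10\ell_T\le b$, and put $h=\ell_T$. Then $T\le N^{2/\kappa}$ and
$h\ge b/20$. The two lemmas force an event $R_y$, determined by the gaps
with labels in $[y-0.1b,\,y+0.4b)$, for which
\begin{equation}
{\sf Q}(R_y)\le CN^{2/\kappa}/(b+1).
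\label{cert}
\end{equation}
For $0\le b<20J$ we let $R_y$ be the sure event, and (\ref{cert}) still
holds.

Suppose there are $K\ge q$ final groups. By (i), $K$ divides $N$ and
their leaders form a residue class modulo $N/K$. Put
$H=\lfloor K/q\rfloor N/K$, so that $N/(2q)\le H\le N/q$. For some
$0\le x<H$, the $q$ labels
\[
x,\quad x+H,\quad\dots,\quad x+(q-1)H
\]
lead in every cycle. Use $b=x$ for the first, $b=H-x$ for the last, and
$b=H$ for any others. The $q$ events involve disjoint sets of gaps, at
most $N/2$ in all. By (\ref{poisson}) and (\ref{cert}), this value of
$K$ contributes a probability of at most
\[
\sum_{x=0}^{H-1}\frac{CN^{2q/\kappa}\,H^{-(q-2)}}{(x+1)(H-x+1)}
\le\frac{CN^{2q/\kappa}\ln N}{N^{q-1}} .
\]
The number of divisors of $N$ is $O(N^{\delta})$ for every $\delta>0$
\cite{HW}. Summing over $K$ and choosing $\kappa>2q/\eta$ completes the
proof of the theorem.

\head{Nearly linear oscillators.} For each $N$, the bound
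$O(N^{-1+\eta})$ on the failure of synchronization persists on some
interval $1\le a<a_N$. Indeed, almost surely no difference $p_i-p_j$,
$i\ne j$, lies in $\mathbb Z+L\mathbb Z$. No two $\sigma_k$ are then
equal, so for $a=1$ no pulse brings a group exactly to threshold. A
trajectory that synchronizes does so through finitely many strict
inequalities, which still hold for $a$ close to $1$. By Fatou's lemma,
the failure probability exceeds its value at $a=1$ by at most $1/N$ once
$a$ is close enough to $1$. This $a_N$ is not explicit. For composite
$N$, I have not proved the probability bound all the way up to
$a_{\max}$.

\head{Frequency distribution.} Return to the original units, and give
linear oscillators slopes $\omega_1\ge\dots\ge\omega_N$.
Synchronization now means that eventually every avalanche contains all
the oscillators. A separate claim of \cite{B95} is that it follows from
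$1-\omega_i/\omega_1\le(i-1)\eps$ for all $i$. This is not true in
general. Take $N=3$, $\eps=0.3$ and slopes $(1,1,\frac12)$, which
satisfy the condition. The states after successive avalanches are
\[
(0,.7,0)\to(.6,0,.45)\to(0,.7,.95)\to(.7,0,0).
\]
The sequence then repeats with the first two oscillators exchanged, and
these two never fire together. All the inequalities involved are strict.
Moreover the last state does not change when the initial entry $.7$ is
varied slightly, also for nearby slopes, so errors do not accumulate.
The failure thus occurs on an open set of slopes and initial states.

Senn and Urbanczik \cite{SU} proved generic synchronization for
sufficiently similar linear oscillators. Periods give a result of this
type at once when $\omega_N\ge(1-\eps)\omega_1$. Between two firings of
one oscillator, another then loses at most $\eps$ on it by charging.
Hence oscillators that have fired together keep doing so. An oscillator
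left out of an avalanche is at least $\eps$ ahead of its members, and
fires no later than they next do. The final groups $G$ therefore
alternate, with periods $(1-\alpha+\eps|G|)/\max_{i\in G}\omega_i$. For
slopes outside finitely many hyperplanes, disjoint groups have different
periods, and every initial condition leads to synchronization.

\medskip
To summarize, the merging of unequal groups of identical oscillators
comes down to the inequality (\ref{period}), throughout the range of
charging curves given in \cite{B95}. For linear charging, equal groups
are improbable because they need a coincidence between distant parts of
the initial condition. The exponent in (iii) agrees with the one
observed in \cite{OK} for the variant model. A matching lower bound is
not proved here.

\end{document}
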